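# A Dichotomy for Reducing Fair Stuttering Refinement to a Bounded Number of Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when fair stuttering refinement for arbitrarily many tasks reduces to a bounded number of tasks. Our tasks have finite control and rational registers that are only compared for order. They read and block one another pairwise, and a task-level refinement map is given. Fix any finite set of comparisons that blocking may use. Then either refinement has a computable cutoff and is decidable, or even freedom from starvation is undecidable. We give an algorithm that tells which case holds. The decidable side includes the ticket comparison of the Bakery Algorithm, and one address combined with a total age order. For these the cutoff is polynomial and the problem is in PSPACE. The undecidable side includes two independent addresses, two independent orders, and overlapping ranges.

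## 1 Introduction

Tasks in a concurrent design commonly wait for one another because of the data they carry: an older ticket, a matching address, an overlapping range. Such a design should complete every task, in a manner allowed by its specification, however many tasks are present. Sumners [12] expresses this as a fair stuttering refinement. For systems whose blocking relation is defined on pairs of tasks, he reduces its proof to obligations on a few tasks, given an invariant and ranking functions. He closes by proposing automatic checks for finite-state tasks whose steps do not read other tasks. His own example, a version of the Bakery Algorithm [8], meets neither restriction.

Previous efforts offer either bounds without data or data without bounds. Emerson and Kahlon [4] proved cutoffs for finite-state tasks with universal guards. Later work added strong and unconditional fairness under further restrictions [2, 7], and cutoffs are also known for finite-state tasks sharing FIFO locks [3]. Liveness of ticket algorithms can be proved by invisible ranking [6] or by reduction to first-order safety [11], but these methods are not decision procedures. For Petri nets with data, Lasota [9] conjectured that the standard problems are decidable exactly when the data satisfy a well-quasi-ordering condition. That conjecture suggested the form of our result.

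In this paper, we classify the blocking comparisons for tasks with ordered registers, pairwise reads and a given task-level map. Only the comparisons used for *blocking* matter. Reads may compare any number of registers in any way. If the blocking comparisons cannot define long induced paths, there is a computable cutoff. If they can, freedom from starvation is undecidable. The main work is to characterize these cases by two finite checks. The decidable side includes data that are not well-quasi-ordered.

We first reduce refinement to two tasks or one blocking cycle, then prove the characterization and the undecidability result. We apply the results to the Bakery Algorithm and conclude with non-atomic steps. The proofs are conventional and have not been mechanized.

## 2 Preliminaries

A *t-state* consists of a control state from a finite set, a *label* in ℚᵈ, and a fixed number of auxiliary rational registers. A relation is *definable* if it is a Boolean combination of tests on control states and comparisons (<, =) between registers, including the fields of labels. There are no constants and there is no arithmetic.

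A *vocabulary* is a finite list of definable binary relations on labels. The *outcome* f(u,v) records their truth values on both (u,v) and (v,u), and we call the vocabulary f as well. Thus

> f(u,v) = f(u′,v′) if and only if f(v,u) = f(v′,u′).  (1)

A *system* consists of the five definable relations in Figure 1. It is a system *over f* if `t-blok`(a,b) depends only on the control states of a and b and the outcome of their labels. The other four relations are not restricted by f.

```
t-init(a)        a is an initial t-state
t-apart(a,b)     a and b may start together (e.g. their keys differ)
t-move(a,a')     a may step to a'; this implies a ≠ a'
t-allow(a,a',b)  that step is consistent with reading b
t-blok(a,b)      a is blocked by b
```
*Figure 1: Task-level definitions of a system*

A state x with n tasks assigns a t-state xₖ to each task k. It is initial if `t-init` holds for each task and `t-apart` holds for each pair of distinct tasks. Task k is *blocked* if `t-blok`(xₖ,xₗ) holds for some l ≠ k. It may *move* to a′ if it is not blocked, `t-move`(xₖ,a′) holds, and `t-allow`(xₖ,a′,xₗ) holds for all l ≠ k. For example, a move can take a ticket larger than all others.

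Runs are as in [12]. A *run* starts in an initial state and has infinitely many steps, each of which picks a task or `nil`. Picking `nil` or a blocked task changes nothing. Any other picked task must move. A run is *fair* if every task is picked infinitely often, and *valid* if every task moves infinitely often. A task that moves only finitely often is *starved*. A system is *starvation-free* if all fair runs, for all n, are valid. It is *total* if every unblocked task has a move.

Now take an implementation, a specification with any definable blocking relation, and a definable function `t-map` from t-states of the first to t-states of the second. Apply `t-map` to every task along a run, and replace the pick by `nil` wherever the image does not change. The run *conforms* if the result is a valid run of the specification. *Refinement holds for n tasks* if every fair run with n tasks conforms. Freedom from starvation is the case of equal systems and the identity map.

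The last definitions concern the vocabulary alone. A *link rule* is a set H of triples (p,q,α), where p and q come from a finite set of colors and α is an outcome. In a sequence of colored labels (p₀,w₀), …, (pₘ,wₘ), entry s *links to* entry t ≠ s if (pₛ, pₜ, f(wₛ,wₜ)) ∈ H. The sequence is an *induced path* if s links to t exactly when t = s+1.

Let L(c) be the supremum of the number of entries in an induced path, over all link rules with c colors. The vocabulary is *tame* if L(c) is finite for every c, and *wild* otherwise. There are finitely many link rules for each c, so a wild vocabulary has one rule with induced paths of every length.

**Theorem 1.**

1. *It is decidable whether a given vocabulary f is tame.*
2. *If f is tame, then L is computable. For an implementation over f with c control states, refinement holds for all n if and only if it holds for all n ≤ L(c)+1. Refinement for all n is decidable.*
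3. *If f is wild, then freedom from starvation is undecidable for systems over f, and there is no computable cutoff. This holds even for total systems with unchanging labels, no auxiliary registers, and reads that compare labels only through f.*

## 3 Reduction to Two Tasks or One Cycle

The goal of this section is part 2 of Theorem 1. The division into two-task checks and blocking cycles was proposed for the finite case in [12, Section 6]. Deleting tasks from a run is the standard argument for universal guards [4].

To *restrict* a run to a set J of tasks, delete the other tasks and replace their picks by `nil`. Also replace by `nil` each pick of a member of J that was blocked only by deleted tasks. The result is a run, because deleting tasks preserves the conditions for initial states and moves. Every move by a member of J is kept.

**Lemma 2** (`small-witness`). *If an implementation over f with c control states has a fair run that does not conform, then it has one with at most L(c)+1 tasks.*

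*Proof.* Note that L(c)+1 ≥ 2. Suppose first that the run is valid. Then its image starts in a non-initial state, takes an illegal step, or starves a task. Each failure is witnessed by at most two tasks. The restriction to these tasks is valid, hence fair, and does not conform.

Otherwise the set S of starved tasks is nonempty. It suffices to find a small fair run with a starved task, since no such run conforms. After some time T the members of S never move, so they are blocked whenever they are picked.

Suppose some k ∈ S is blocked by the same l ∉ S at infinitely many of its picks. Then the restriction to {k,l} is fair and starves k.

In the remaining case, every member of S is blocked after T by a member of S. The blocking graph on their final t-states therefore has a cycle. Let J be a shortest one. The restriction to J keeps every pick of its members after T, so it is fair and starves them all. Any further edge between members of J would give a shorter cycle. Removing one member thus leaves an induced path, with control states as colors and `t-blok` as the link rule. Hence |J| ≤ L(c)+1. ∎

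**Lemma 3** (`fixed-size`). *Refinement for n tasks is decidable in space polynomial in n and the size of the definitions.*

*Proof.* The *type* of a state consists of its control states and the order type of all its registers. Two states of the same type differ by an order automorphism of ℚ, and such automorphisms preserve definable relations.

Form the finite graph of types, with an edge for each type of step. An edge records the pick, whether the image under `t-map` changes, and whether that change is legal in the specification. Every run projects to a path, and the automorphisms lift every path from an initial type to a run.

A fair run that does not conform therefore exists exactly when there is a lasso from an initial type whose loop picks every task, and one of the following holds:

- the image of its first type is not initial;
- it contains an illegal edge;
- the image of some task never changes on the loop.

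Nodes and edges have polynomial size and can be checked in polynomial space. A nondeterministic search and Savitch's theorem finish the proof. ∎

For given c and m, the existence of an induced path with m entries is decidable by listing rules, colorings and order types. Prefixes of induced paths are induced paths. For tame f we can therefore compute L(c) by increasing m until no path exists. With Lemmas 2 and 3, this proves part 2.

## 4 Reduction of Tameness to Checks on Pairs of Labels

Tameness quantifies over all numbers of colors and all path lengths. Our next goal is to replace it by two finite checks. Intuitively, a task can single out a neighbor in two ways. It can confine the neighbor between two inequalities, or it can share a value with it. The first way always gives long paths. The second does so when the shared values can be exchanged for new ones along the path.

The *sort* of a label u is its order type. We write u[i] for its i-th smallest distinct value and call i a *position*. When we move a value of a label, all fields holding that value move together. A *tie* of (u,v) is a value occurring in both labels. The *pattern* of (u,v) consists of the two sorts and the set of pairs (i,j) with u[i] = v[j].

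Let Z be a set of ties of (u,v). The two *Z-perturbations* of (u,v) are obtained by slightly raising, or slightly lowering, all values of Z in v, without reaching any other value. The pair is *Z-fragile* if both perturbations change its outcome. This forces Z to be nonempty. By (1), (u,v) is Z-fragile exactly when (v,u) is.

```
One-comparison property:
  for each pattern there are positions i and j such that, on pairs
  (u,v) with that pattern, f(u,v) is determined by whether u[i] < v[j].

Loose walk:
  labels u_0, ..., u_m (m ≥ 1) and a set of marked values such that
  (a) each (u_t, u_{t+1}) is Z-fragile, for Z its set of marked ties;
  (b) no marked value occurs in all of the labels.
```
*Figure 2: The two checks on a vocabulary*

**Theorem 4.** *A vocabulary is tame if and only if it has the one-comparison property and has no loose walk.*

Lemmas 5 and 6 show that the conditions are necessary, and Lemma 7 shows that they are sufficient.

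**Lemma 5** (`two-comparisons-wild`). *A vocabulary without the one-comparison property is wild.*

*Proof.* It suffices to find an outcome α and arbitrarily long sequences of labels such that

> for even s and odd t, f(wₛ,wₜ) = α if and only if |s−t| = 1.  (2)

Indeed, color entry t by t mod 4. Link color p to color p+1 under outcome α when p is even, and under the reverse of α when p is odd. By (1) and (2) the sequences are induced paths. We will obtain (2) from the familiar representations of paths by permutations and by intervals.

Fix a pattern for which the property fails. Its ties divide the line into gaps. Call (i,j) a *free pair* if u[i] and v[j] are untied and lie in the same gap. Within each gap, put (i,j) ⪯ (i′,j′) when i ≤ i′ and j ≥ j′. Free pairs in different gaps are incomparable.

The free pairs with u[i] < v[j] form a down-set D. This is a bijection between down-sets and order types with the given pattern, so f gives a function F on down-sets. A *flip* of e adds or removes e and yields another down-set. It exchanges two values that are adjacent in the merged order of u and v. Call a flip *sensitive* if it changes F.

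*Case 1: some down-set has sensitive flips of two incomparable free pairs.* Let (u,v) realize this down-set, and let α = f(u,v). Incomparable free pairs have no position in common. We can therefore enclose the two adjacent pairs of values in disjoint intervals containing no other values. Give these intervals monotone coordinates X and Y, each oriented so that u has the smaller coordinate.

Move the four values within their intervals and leave all others fixed. If u is smaller in both coordinates, the outcome is α. If it is smaller in one and larger in the other, the outcome is not α.

For even s, let wₛ be the copy of u with (X,Y) = (s,−s). For odd t, let wₜ be the copy of v with (X,Y) = (t+2, 2−t). Parity excludes new ties between them. The two comparisons are s < t+2 and t < s+2. Both hold when |s−t| = 1, and otherwise exactly one holds. This gives (2).

*Case 2: there is no such down-set.* Consider a square of down-sets D, D∪{e}, D∪{e′}, D∪{e,e′}, with e and e′ incomparable. If one flip of e in the square is sensitive, then neither flip of e′ is, and so the other flip of e is sensitive too.

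The smallest down-set to which e can be added consists of its strict predecessors. Every other one is reached from it by adding, one at a time, elements incomparable with e. All flips of e are thus connected by squares, and either all are sensitive or none is. Let Σ be the set of free pairs whose flips are sensitive.

The value F(D) depends only on D∩Σ. Indeed, if D∩Σ = D′∩Σ, we can pass from D to D∩D′ to D′ by flips outside Σ. Moreover Σ is a chain, since two incomparable elements form a square over the union of their strict predecessors. The one-comparison property fails, so Σ has at least two elements.

Take consecutive elements e = (i,j) ≺ e′ = (i′,j′) of Σ. Let α₀, α and α₂ be the values of F when D∩Σ ends just before e, at e, and at e′, respectively. Then α differs from both α₀ and α₂.

In the gap containing Σ, we move positions i,…,i′ of u and j′,…,j of v within a middle interval. The lower positions in that gap stay below this interval, and the higher ones stay above it. Values outside the gap stay fixed. Every comparison strictly below e is then true, and every comparison strictly above e′ is false. So the outcome is α exactly when u[i] < v[j] and v[j′] < u[i′]. This says that the intervals [u[i],u[i′]] and [v[j′],v[j]] meet.

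Since e ≠ e′, at least one of these intervals has distinct endpoints. Choose such a side. Let wₜ be a copy of u for even t and of v for odd t. After rescaling, give wₜ the interval [t−3/2, t+3/2] if it is on the chosen side, and an interval or point inside [t−1/4, t+1/4] otherwise. Choose all moved values distinct. Intervals of opposite parity meet exactly when their indices differ by 1, which gives (2). ∎

**Lemma 6** (`loose-walk-wild`). *A vocabulary with a loose walk is wild.*

*Proof.* Traverse the walk forward and backward repeatedly. This gives a sequence u₀, u₁, … of period p = 2m that still satisfies (a). By (b), each marked value z has a residue r(z) modulo p such that z does not occur in uₜ when t ≡ r(z). Let N(z,t) be the number of s in {0,…,t} with s ≡ r(z).

Take any finite prefix of the sequence. Obtain wₜ from uₜ by replacing each marked value z with z + εN(z,t), where ε > 0 is so small that distinct values never meet or cross.

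If z is a marked tie of (uₛ,uₛ₊₁), then s+1 ≢ r(z), so N(z,s) = N(z,s+1). Hence (wₛ,wₛ₊₁) has the order type of (uₛ,uₛ₊₁).

Now suppose t ≡ s+1 modulo p and t ≠ s+1. For every such tie z,

> N(z,t) − N(z,s) = (t−s−1)/p.

This number is nonzero and independent of z. Hence (wₛ,wₜ) has the order type of a perturbation of (uₛ,uₛ₊₁) at its marked ties, and by (a) its outcome is different.

Color entry s by s mod p, and link that color to the next under the outcome f(uₛ,uₛ₊₁). The prefix is then an induced path. ∎

**Lemma 7** (`wild-has-loose-walk`). *A wild vocabulary with the one-comparison property has a loose walk.*

*Proof.* Fix a link rule with induced paths of every length. Let r ≤ d be largest such that arbitrarily long induced paths have r values common to all their labels. By maximality, there is an ℓ ≥ 1 such that no induced path with ℓ+1 entries has more than r common values.

Take a very long induced path with r common values, and cut it into disjoint windows of ℓ+1 consecutive entries. The values common to all labels of any one window are exactly these r values.

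We select two windows by a standard Ramsey argument (compare [5]). Classify each pair of windows, in path order, by their color sequences and their joint order type. Ramsey's theorem gives windows W₁, W₂, W₃ whose three pairs are in the same class. They have the same color sequence and the same individual order type.

Suppose the i-th smallest value of W₁ equals the j-th smallest value of W₂. The same equation holds for (W₁,W₃) and (W₂,W₃). The i-th and j-th values of W₂ are then equal, so i = j. Thus the order isomorphism z ↦ z′ from the values of W₁ to those of W₂ fixes every value that occurs in both windows.

Mark z when z′ ≠ z. We claim that W₁ is a loose walk. Its r common values also occur in W₂ and are unmarked, which gives (b).

For (a), let (u,v) be consecutive labels of W₁, let Z be their marked ties, and let (u′,v′) be the corresponding labels of W₂. The path is induced and the colors agree, so

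> f(u,v′) ≠ f(u,v) and f(u′,v) ≠ f(u,v).  (3)

The ties of (u,v′) and of (u′,v) are exactly the unmarked ties of (u,v), at the same positions. These two pairs therefore have the same pattern as both Z-perturbations of (u,v). On that pattern, f is determined by one comparison, say between positions i and j. Put y = u[i] and z = v[j].

- If y < z, then y′ < z′. So y < z′ or y′ < z, since otherwise z′ ≤ y < z ≤ y′. One of (u,v′) and (u′,v) thus agrees with both perturbations on the comparison.
- The case y > z is symmetric.
- If y = z is unmarked, the two positions are tied in all four pairs.
- If y = z is marked, the comparison is true for one of (u,v′) and (u′,v) and false for the other.

In every case, each perturbation has outcome f(u,v′) or f(u′,v). By (3), (u,v) is Z-fragile. ∎

This proves Theorem 4. It remains to decide its conditions. The one-comparison property concerns finitely many order types.

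For loose walks, form a finite graph. A node consists of a sort, a set A of marked positions, and a set B ⊆ A of positions whose values have survived from the first label. An edge is an order type of a pair (u,v) whose marks agree on ties and which is fragile at its marked ties. The new set B consists of the positions of v tied to the old set B.

A loose walk gives a nonempty path from a node with B = A to a node with B = ∅. Conversely, any such path is realized by choosing the labels in turn, with fresh values at all untied positions. This is possible because ℚ is dense and has no endpoints, and it makes the marks consistent. So the existence of a loose walk is a finite reachability question. This proves part 1 of Theorem 1.

## 5 Undecidability for Wild Vocabularies

We now prove part 3. As in the classical undecidability proofs [1, 13], tasks act as cells of a tape. We synchronize them with Nakamura's clocks modulo 3 [10]. One obstacle is that a task can never confirm that a neighbor exists, since all reads are universal. A blocking cycle will supply that confirmation at the end of the computation.

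Fix a link rule H with induced paths of every length. Take a deterministic Turing machine that starts on a blank one-way tape, never leaves the left end, and can halt only on the first cell. View it as a cellular automaton with rule δ(left, own, right). On m cells, both ends read a boundary symbol #, and a head that leaves on the right disappears. The machine halts if and only if, for some m ≥ 2, the first cell eventually shows the halting state.

Each task starts with an arbitrary label, color and role, and never changes them. The roles are `first`, `inner` and `last`. Call b a *successor* of a, and a a *predecessor* of b, if a links to b under H, a is not `last`, and b is not `first`.

A task also has a mode: `sim`, `wait` or `idle`. In mode `sim` it holds a clock modulo 3, a current symbol and a previous symbol. It *shows σ at t* if it is in mode `sim` and either its clock is t and its current symbol is σ, or its clock is t+1 and its previous symbol is σ. Tasks start in mode `sim` with clock 0 and a blank, which carries the initial head when the role is `first`. Figure 3 completes the system.

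```
Simulate: in mode sim with clock t and symbol s, guess symbols l and r,
          with l = # if first and r = # if last. Record the guess, keep s
          as previous, make δ(l,s,r) current, and advance the clock.
          Allowed if every predecessor shows l at t
          and every successor shows r at t.
Wait:     go from sim to wait. A first task may do so if its symbol has
          the halting state. Any other task may do so if every
          predecessor is in mode wait.
Retire:   go from sim or wait to idle; always allowed.
          An idle task toggles a bit forever.
Blocking: a is blocked by b if both are in mode wait, and either
          b is a successor of a, or a is last and b is first.
```
*Figure 3: A system that can starve a task exactly when the machine halts*

This is a total system with the restrictions stated in part 3.

Suppose the machine halts. Take a sufficiently long induced path, make its ends `first` and `last`, and make the other entries `inner`. Run the simulation in rounds until the first task holds the halting state. Then let the tasks enter `wait` from left to right. All tasks are now blocked, and picking them in rotation gives a fair run that is not valid.

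Conversely, suppose a fair run starves a task. Only tasks in `wait` can be blocked, and no task enters `wait` twice. So eventually the tasks in `wait` are exactly the starved ones, and their blocking graph has a cycle.

Let b₁ be the member of this cycle that entered `wait` earliest. Its role is `first`. Otherwise the task before it on the cycle would be a predecessor that was not yet in `wait`. Follow the cycle from b₁ until a `last` task is reached, as must happen before it returns to b₁. This gives b₁,…,bₘ with m ≥ 2, where each task is a successor of the one before and the intermediate tasks are `inner`.

Let tᵢ count the simulation steps made by bᵢ. By induction along the run, neighboring counts differ by at most 1, and the symbol computed by bᵢ at its t-th step is that of cell i at time t. Indeed, when bᵢ steps, the clock test forces the count of each neighbor to be tᵢ or tᵢ+1. That neighbor therefore shows its true symbol at time tᵢ. Any further predecessors or successors only add conditions.

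Since b₁ entered `wait`, the first cell reaches the halting state, and the machine halts. Thus the system is starvation-free exactly when the machine does not halt. A computable cutoff would decide this by Lemma 3. This completes the proof of Theorem 1. ∎

## 6 Example – Tickets, Addresses and the Bakery Algorithm

Common tame vocabularies admit an explicit bound. Call f *nested of depth h* if there are equivalence relations E₀ ⊇ … ⊇ Eₕ on labels, with E₀ universal, and linear orders <₀,…,<ₕ₋₁ on labels, with the following property. Let the *level* of (u,v) be the largest i such that u Eᵢ v. Then f(u,v) is determined by the level i and, when i < h, by whether u <ᵢ v.

**Proposition 8.** *If f is nested of depth h, then L(c) ≤ (4c+1)ʰ(c+1). For fixed nested f and explicitly listed control states, refinement for all n is in PSPACE.*

*Proof.* Consider an induced path within one Eᵢ-class, where i < h. Suppose it has three edges xₖ → yₖ of level i with the same source color and with xₖ <ᵢ yₖ. Number them so that x₁ ≤ᵢ x₂ ≤ᵢ x₃.

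The pairs (x₁,y₂), (x₁,y₃) and (x₂,y₃) are increasing and are not edges. Each must lie in Eᵢ₊₁, since otherwise it would have the colors and outcome of an edge. Transitivity gives x₂ Eᵢ₊₁ y₂, a contradiction. The same argument applies to decreasing edges.

There are thus at most 4c edges of level i. Removing them leaves at most 4c+1 paths, each within an Eᵢ₊₁-class. Within an Eₕ-class the outcome is constant. No two edges there have the same source color, since the earlier source would link to the later target. Such a path has at most c+1 entries. The bound follows, and Lemmas 2 and 3 give membership in PSPACE. ∎

Figure 4 classifies several vocabularies.

| Blocking may test | Verdict | Reason |
|---|---|---|
| Lexicographic order on (ticket, key) | tame | Nested, with E₁ equality |
| Equal address, and age order with ties broken by address | tame | Nested, with E₁ equal address and E₂ equality |
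| Ticket order and key order separately | wild | Four outcomes on one tie-free pattern |
| Overlap of ranges | wild | No single comparison decides overlap |
| Equality of two addresses separately | wild | Labels (⌊t/2⌋, ⌊(t+1)/2⌋), colored by parity |
| One task's destination equals another's source | wild | Labels (t, t+1), with one color |

*Figure 4: Some tame and wild vocabularies*

The second row is not well-quasi-ordered under embeddings of colored configurations. Place tasks on a line by age, and let equal addresses pair them into m arcs, with consecutive arcs crossing and all others disjoint. Give the two end arcs their own colors. No such configuration embeds in one with a different m.

We now turn to the Bakery Algorithm of [12]. Figure 5 gives a system over the first vocabulary of Figure 4.

```
Control:  locations 0,...,7, visited cyclically from 0.
Label:    (ticket, key). Keys are distinct and never change.
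Step 1→2: choose a ticket above that of every other task at 4,...,7.
          No other step changes the ticket.
Blocking: a task at 5 is blocked by any task at 1,...,4;
          a task at 6 is blocked by any task at 3,...,7
          with a lexicographically smaller label.
```
*Figure 5: The Bakery Algorithm without arithmetic*

Every run of the algorithm in [12] maps to a run of this system with the same picks and the same blocking. The ticket is `temp`+1 at location 2 and `pos` elsewhere. The condition on step 1→2 holds because a task at locations 4 to 7 has `sh-max` ≥ `pos`, and `temp` receives the shared maximum. Theorem 1 decides freedom from starvation for Figure 5 with no invariant or ranking function supplied.

Here the two cases of Lemma 2 can also be checked by hand. A task at 5 is blocked only by tasks that cannot be blocked. A blocking cycle would therefore lie entirely at location 6, where labels decrease along edges, so there is none. If one of two tasks stays at 5 or 6 while the other moves forever, the second eventually takes a larger ticket and cannot leave location 6. This is a contradiction, so the system is starvation-free for every number of tasks.

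## 7 Further Reductions and Open Questions

Our moves examine all other tasks at once. The cutoff does not depend on this.

In the *scanning* semantics, a pick of task k begins an attempt by privately choosing a′ with `t-move`(xₖ,a′) and an order of the other tasks. Each later pick examines the next task l in that order. If l blocks k, nothing changes. Otherwise k passes l, which requires `t-allow`(xₖ,a′,xₗ) at that moment. Once all tasks are passed, a pick writes a′. Only writes count as moves. Choosing a′ in advance models a value computed from the reads, since a wrong guess yields no step.

**Proposition 9.** *Part 2 of Theorem 1 also holds for implementations with the scanning semantics.*

*Proof.* Restriction now also discards examinations of deleted tasks. Valid runs are treated as in Lemma 2. A starved task eventually examines one fixed task forever and is blocked by it at every pick. If that task is not starved, restrict to the pair.

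Otherwise, restrict to a shortest cycle in the blocking graph on the final t-states of the starved tasks. Unfinished attempts are invisible to other tasks. We may therefore alter each member's last attempt so that it first examines its successor on the cycle, and does so only after all members have made their last writes. Picking the members in rotation then gives a fair run that starves them. Lemma 3 applies after adding each current attempt to the state. ∎

Our registers are rational. A system given by the same formulas over the naturals has only fewer runs, so a positive verdict carries over, while a counterexample may not. Arithmetic must first be abstracted, as it was in Figure 5.

Two questions remain. We do not know whether every tame vocabulary has a polynomial cutoff. Also, the system of Figure 3 reads other tasks through `t-allow`. We do not know whether wild vocabularies remain undecidable when blocking is the only interaction between tasks.
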